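# A short proof of the relaxation bound for the reliable $h$-paths problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The reliable $h$-paths problem asks for $h \ge 2$ arc-disjoint origin-destination paths of least total cost, at least one of which survives independent arc failures with a prescribed probability. Andreas, Smith, and Küçükyavuz proved that their path-based linear relaxation is at least as tight as the linear relaxation of their compact model. We prove this by a single substitution, which shares the flow equally among the $h$ path indices and assigns constants to all other variables. The substitution also shows that, when no arc enters the origin, the compact bound equals the least cost of $h$ arc-disjoint paths with no reliability requirement. An example shows that the ratio of the two bounds can be arbitrarily large.

**Keywords** Network optimization · Reliability · Linear relaxation · Symmetry

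## 1 Problem setup

An operator whose network links may fail can protect a message by sending copies along several routes. Choosing these routes economically leads to an integer program, and exact algorithms for it depend on good lower bounds. It is therefore useful to know which formulation gives the better bound, and why.

Let $G(N,A)$ be a directed graph, possibly with cycles, on nodes $N=\{1,\ldots,n\}$. Arc $(i,j)$ costs $c_{ij}\ge 0$ and survives with probability $0<p_{ij}\le 1$, independently of the other arcs. A *path* always means a simple directed path from node 1 to node $n$. Given an integer $h\ge 2$ and a threshold $0<\tau<1$, problem R$h$P-D asks for a cheapest collection of $h$ arc-disjoint paths such that, with probability at least $\tau$, one or more of them survive.

For example, let $h=2$ and $\tau=15/16$, and suppose that the network consists of three separate routes. Two have cost 1 and reliability $1/2$, and the third has cost 10 and reliability $7/8$. The cheap routes fail together with probability $1/4$, so the third route is required and the optimal cost is 11. We shall see that the path-based bound for this instance is 11, whereas the compact bound is 2.

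Andreas and Smith [2] study the case $h=2$. Andreas, Smith, and Küçükyavuz [3] treat general $h$, and their Proposition 1 shows that the path-based relaxation is at least as tight as the compact one. Their proof, the only one that we know in the literature, defines node reliabilities recursively and expands them along a critical path. It then matches paths to terms of this expansion in several cases, and finishes with a convexity estimate.

The usual approach to comparisons of this kind comes from Dantzig–Wolfe decomposition; see Geoffrion [5] and Lübbecke and Desrosiers [7]. One represents each column in the compact variables and takes convex combinations. Gudapati et al. [6, Observation 2] argue in this way for a related network design problem. For R$h$P-D, that approach still requires the reliabilities of partial paths and an estimate for the logarithm, as Sect. 4 shows. Our proof needs neither.

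The devices that we use are familiar in other settings. Averaging over the symmetries of a linear program is standard (see Bödi et al. [4]). The assignment model for bin packing is a classical model with identical blocks whose relaxation gives only a trivial bound (see Martello and Toth [8]). Munari et al. [9] satisfy constraints of a vehicle routing model by keeping every arc flow small. Our observation is that in R$h$P-D, arc-disjointness makes the averaged flows small enough that the reliability constraints can be met by constants.

This note contributes two results. First, it gives a direct proof of Proposition 1 of [3] under the original assumptions, using no auxiliary result. Second, it determines the compact bound exactly when no arc enters the origin.

Section 2 states the compact model. Section 3 states the path-based model and proves both results. Section 4 covers the disaggregated model of [3], and Sect. 5 concludes.

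## 2 Compact model formulation

Write $FS(i)=\{j:(i,j)\in A\}$ and $RS(i)=\{j:(j,i)\in A\}$, and put $L=\log(1-\tau)<0$. The compact model has three kinds of variables for each index $k=1,\ldots,h$. Variable $y_{ij}^k$ is the flow of path $k$ on arc $(i,j)$, variable $s_i^k$ is the reliability credited to that path at node $i$, and $U^k$ stands in for the logarithm of its failure probability. The linear programming relaxation of the model called LR$h$P-D in [3] is

$$\text{Minimize}\quad \sum_{(i,j)\in A}c_{ij}\sum_{k=1}^h y_{ij}^k \tag{1a}$$

$$\text{subject to}\quad \sum_{j\in FS(1)}y_{1j}^k=1\quad \forall k \tag{1b}$$

$$\sum_{j\in FS(i)}y_{ij}^k=\sum_{j\in RS(i)}y_{ji}^k\quad \forall k,\ i=2,\ldots,n-1 \tag{1c}$$

$$\sum_{k=1}^h y_{ij}^k\le 1\quad \forall (i,j)\in A \tag{1d}$$

$$s_j^k\le p_{ij}s_i^k+1-y_{ij}^k\quad \forall k,\ (i,j)\in A \tag{1e}$$

$$s_1^k=1\quad \forall k \tag{1f}$$

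$$U^k\ge (L/\tau)\,s_n^k\quad \forall k \tag{1g}$$

$$\sum_{k=1}^h U^k\le L \tag{1h}$$

$$s_n^k\le s_n^{k+1}\quad \forall k=1,\ldots,h-1 \tag{1i}$$

$$0\le y\le 1,\qquad 0\le s\le 1,\qquad L\le U\le 0, \tag{1j}$$

where the bounds (1j) apply componentwise. In the numbering of [3], this is model (1) with integrality relaxed and the nonlinear reliability constraint replaced by (4)–(6). Let $z_L$ denote its optimal value. Throughout, an infeasible problem has value $\infty$.

## 3 Aggregated column generation model

Let $P$ be the set of all paths. For $p\in P$, let $C_p$ be the sum of its arc costs and $R_p$ the product of its arc reliabilities. Let $\delta_{ij}^p$ be 1 if $p$ uses $(i,j)$ and 0 otherwise. Put $w_p=\max\{\log(1-R_p),L\}$, with $\log 0=-\infty$. The master problem RMP$^\star$ of [3] is

$$\text{Minimize}\quad \sum_{p\in P}C_px_p \tag{2a}$$

$$\text{subject to}\quad \sum_{p\in P}x_p=h \tag{2b}$$

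$$\sum_{p\in P}\delta_{ij}^px_p\le 1\quad \forall (i,j)\in A \tag{2c}$$

$$\sum_{p\in P}w_px_p\le L \tag{2d}$$

$$x_p\ge 0\quad \forall p\in P. \tag{2e}$$

Let $z_A$ denote its optimal value.

*Remark 1* The conclusion of Proposition 1 in [3] is printed as $z_A\le z_L$. The direction is a misprint. The text introducing that proposition asserts that RMP$^\star$ is at least as tight as the compact relaxation, and its proof maps solutions of (2) to solutions of (1) of equal cost. Both correspond to $z_L\le z_A$, which is the statement proved here. Remark 3 shows that the printed direction is false.

**Proposition 1** *Let $h\ge 2$ and $0<\tau<1$. For every feasible solution to (2), there is a feasible solution to (1) with the same total flow on each arc, and hence the same cost. In particular, $z_L\le z_A$.*

*Proof* Let $x$ be feasible to (2), and let $f_{ij}=\sum_{p\in P}\delta_{ij}^px_p$. Since $f$ is a nonnegative combination of paths with total weight $h$, it sends $h$ units out of node 1, sends nothing into node 1, and is conserved at nodes $2,\ldots,n-1$. By (2c), $0\le f_{ij}\le 1$. For every $k$, set

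$$y_{ij}^k=\frac{f_{ij}}{h},\qquad U^k=\frac{L}{h},\qquad s_1^k=1,\qquad s_j^k=\frac{\tau}{h}\quad (j\ne 1). \tag{3}$$

Then $\sum_k y^k=f$, so the costs agree, and the properties of $f$ give (1b)–(1d). Constraints (1f)–(1i) hold with equality, and the bounds (1j) are immediate. Finally, (1e) holds whenever $s_j^k+y_{ij}^k\le 1$. For $j=1$ this sum is $1+0$, and for $j\ne 1$ we have

$$s_j^k+y_{ij}^k\le\frac{\tau+1}{h}\le 1,$$

because $\tau<1$ and $h\ge 2$. □

*Remark 2* The proof uses neither the reliability constraint (2d) nor the values $p_{ij}$, beyond their nonnegativity. The term $1-y_{ij}^k$ in (1e) is meant to switch that constraint off on unused arcs. Once the flow is shared equally, this term is at least $1/2$ on every arc, while each index needs a credited reliability of only $\tau/h<1/2$.

This observation determines $z_L$ when no arc enters the origin. No path uses such an arc, so these arcs can be deleted without changing R$h$P-D, as is also done in [3, Sect. 4.1].

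**Proposition 2** *Let $h\ge 2$ and $0<\tau<1$, and suppose that $RS(1)=\emptyset$. Let $z_F$ be the least cost of $h$ arc-disjoint paths, with no reliability requirement. Then $z_L=z_F$.*

*Proof* The incidence vector $x$ of any $h$ arc-disjoint paths satisfies (2b), (2c), and (2e). These are the only constraints used in the proof of Proposition 1, so $z_L\le z_F$.

Conversely, if $(y,s,U)$ is feasible to (1), then $\sum_k y^k$ is a flow of value $h$ from node 1 to node $n$ that respects unit capacities. We use two standard facts [1]. A feasible minimum-cost flow problem with integer supplies and finite integer capacities has an integer optimal solution. Also, a 0-1 flow of value $h$ is an arc-disjoint union of $h$ paths and some directed cycles. Since costs are nonnegative, deleting the cycles from an integer optimal flow leaves $h$ arc-disjoint paths costing no more than $y$. Hence $z_F\le z_L$. □

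*Remark 3* For any fixed $h\ge 2$ and $0<\tau<1$, the ratio $z_A/z_L$ is unbounded, even over feasible instances. Join node 1 to node $n$ by $h+1$ two-arc paths with distinct intermediate nodes. Give $h$ of these paths cost 1 and failure probability $(1-\tau)^{1/(2h)}$. Give the last one cost $M>1$ and failure probability $(1-\tau)^{(h+1)/(2h)}$. (Each arc receives half the cost and the square root of the reliability of its path.) Proposition 2 gives $z_L=h$.

If a solution to (2) places weight $t$ on the last path, then dividing (2d) by $L<0$ yields

$$1\le\frac{h-t}{2h}+\frac{(h+1)t}{2h}=\frac{1+t}{2}.$$

Together with (2c), this forces $t=1$. The last path and any $h-1$ others form a feasible solution, so $z_A=M+h-1$, which is also the optimal value of R$h$P-D. The example in Sect. 1 has $h=2$, $\tau=15/16$, and $M=10$.

## 4 Disaggregated column generation model

The disaggregated model of [3] has a variable $x_p^k\ge 0$ for each path $p$ and index $k$. With all columns present and the tightened coefficients $w_p$, it minimizes $\sum_k\sum_p C_px_p^k$ subject to

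$$\sum_{p\in P}x_p^k=1\quad\forall k,\qquad \sum_{k=1}^h\sum_{p\in P}\delta_{ij}^px_p^k\le 1\quad\forall (i,j)\in A,\qquad \sum_{k=1}^h\sum_{p\in P}w_px_p^k\le L. \tag{4}$$

Setting $x_p=\sum_k x_p^k$ gives a solution to (2) of equal cost. By Proposition 1, this model is therefore also at least as tight as (1), as noted in [3, Sect. 4].

The construction in [3] has one further feature, which the comparison of bounds does not need: it preserves the flow of each index separately, up to reordering. For completeness, we recover this feature by the standard convex-combination argument mentioned in Sect. 1.

**Proposition 3** *Let $x\ge 0$ satisfy (4). After a permutation of the indices $k$, the flows $y_{ij}^k=\sum_{p\in P}\delta_{ij}^px_p^k$ extend to a feasible solution to (1).*

*Proof* If node $j$ lies on path $p$, let $\rho_j^p$ be the reliability of the part of $p$ from node 1 to node $j$. Otherwise, let $\rho_j^p=0$. Then $\rho_1^p=1$, $\rho_n^p=R_p$, and

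$$\rho_j^p\le p_{ij}\rho_i^p+1-\delta_{ij}^p\quad\forall (i,j)\in A,\qquad w_p\ge (L/\tau)\rho_n^p. \tag{5}$$

The first inequality is an equality on the arcs of $p$, and its right-hand side is at least 1 on all other arcs. For $R_p\le\tau$, the second follows from the concavity of $\log(1-r)$ on $[0,\tau]$. For $R_p>\tau$, it follows from $w_p=L<0$.

Set $s_j^k=\sum_p\rho_j^px_p^k$ and $U^k=\sum_p w_px_p^k$. Averaging (5) with weights $x_p^k$ gives (1e) and (1g). Constraints (1b), (1c), (1f), and (1j) hold for each triple $(\delta^p,\rho^p,w_p)$, and hence for these averages. The two inequalities in (4) are (1d) and (1h). Sorting the indices by $s_n^k$ gives (1i) and preserves the other constraints. □

## 5 Conclusions

For $h\ge 2$, the dominance of the path-based relaxation over the compact one follows from the substitution (3) and the inequality $1+\tau\le h$. When no arc enters the origin, the compact bound is simply a minimum-cost flow bound, independent of the arc reliabilities and of $\tau$. This description applies to the linear program (1), before integrality or branching restrictions are imposed. Future work could examine how far coefficient tightening and lifting, which [2] studies for two paths, can raise the compact bound for general $h$.
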